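# One Edge Can Break Bayesian Network Policy Gradient in Markov Potential Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian network (BN) joint policy lets each agent condition on the actions of its parents in a directed acyclic graph (DAG). Chen and Zhang (2023) proved that, when all agents share a reward, convergent runs of tabular softmax BN policy gradient end at Nash policies. For product policies, the corresponding theory covers Markov potential games (MPGs). We show that the BN theory cannot be extended to MPGs as they are usually defined. For every DAG with at least one edge and every discount factor $\gamma\ge0.1$, we construct an MPG with two states and two actions per agent in which the Nash gap of exact BN policy gradient eventually stays above $1/(100(1-\gamma))$. This holds for every constant stepsize and almost every initialization. For one-state potential games, we determine exactly which DAGs are safe. Small steps converge to a Nash policy in almost every such game if and only if every agent with a child is adjacent to all other agents. Finally, with two agents and one edge, it is PPAD-hard to find a policy of an MPG whose advantages are below a fixed constant at every state and parent action.

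## 1 Introduction

Convergence results for multi-agent policy gradient usually rest on a single function that all agents ascend. In a cooperative Markov game this is the team value. In a Markov potential game (MPG) the rewards may differ, but a potential records the effect of every unilateral change of policy. For product policies the gradient dynamics of the two classes coincide, and guarantees are normally stated for MPGs (Leonardos et al., 2022; Zhang et al., 2022; Chen et al., 2022).

Chen and Zhang (2023) generalized these guarantees in another direction, to Bayesian network (BN) policies on an arbitrary DAG. Their Theorem 5.5 assumes that the iterates converge and concludes that the limit is Nash. It is introduced as a result about MPGs, but their model has a shared reward. Since BN policies range from independent play to fully sequential play, one might expect the potential structure to carry over. This paper asks: *on which DAGs does BN policy gradient still converge in potential games?*

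Our first contribution is a counterexample for every nonempty DAG (Theorem 5.1). The game has two states and binary actions, and all agents but one receive the same reward. For every constant stepsize and almost every initialization, the exact gradient iterates fail to converge and eventually keep a Nash gap above $1/(100(1-\gamma))$. With two agents, an open set of initializations also defeats every stepsize schedule in $(0,1]$, for both the ordinary and the natural gradient (Proposition 5.2).

Our second contribution is an exact classification for one-state potential games (Theorem 5.4). The DAGs on which small steps converge in almost every game consist of fully ordered leaders, followed by simultaneous followers who see all the leaders. Up to relabeling, there are only $N$ such DAGs on $N$ agents. Every other DAG fails on an open set of games. In particular, the Uncorrelated and Fully-correlated baselines of Chen and Zhang are safe in this sense, while their Line-correlated baseline is not when $N\ge3$.

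Our third contribution does not depend on the algorithm. With a single edge, making both agents approximately optimal at every state and parent action is PPAD-hard (Theorem 6.2).

Section 2 discusses earlier work, Sections 3 and 4 set up the model, Section 5 treats the dynamics, Section 6 gives the hardness result, and Section 7 concludes. All proofs are in the appendices.

## 2 Related Work

**Policy gradient in MPGs.** For product policies, softmax policy gradient with small steps converges to a Nash policy if all states are visited and stationary policies are isolated (Zhang et al., 2022, Theorem 4). Multiplicative weights can cycle in potential games when the stepsize is large (Palaiopanos et al., 2017). The failures below occur however small the stepsize is.

**Action-dependent policies.** For shared rewards, later work analyzes regularized BN policy gradient (Chen et al., 2026a) and policy iteration on sparse DAGs (Ding et al., 2025). Closest to our setting, Chen et al. (2026b) state averaged Nash guarantees for BN natural policy gradient in MPGs on any DAG, using either an exploration assumption on parent actions or a log barrier. We impose neither, so our examples do not contradict those statements. They do show that a potential for BN policies is a separate hypothesis, which the usual definition of an MPG does not supply.

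**Cycling and hardness in general games.** We use several known ideas.

- Our two-state game hides a turn-based game with no deterministic stationary equilibrium, of the kind found by Zinkevich et al. (2005).
- Paying one player to copy another is the device behind imitation games (McLennan and Tourky, 2010).
- A common follower can destroy equilibrium among leaders (Pang and Fukushima, 2005; see also Kulkarni and Shanbhag, 2014).
- Our convex energy argument follows Bailey and Piliouras (2018), and our three-agent feedback loop is in the spirit of Jordan (1993).
- Almost-sure avoidance of unstable points is a standard theme (Mazumdar et al., 2020). We need a version for a continuum of boundary fixed points.
- Our hardness proof reduces from Daskalakis et al. (2023).

What is new is that adding edges to the policy produces these phenomena inside exact potential games, together with the classification of the DAGs on which this happens.

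## 3 Preliminaries

**Markov game.** There are $N$ agents, a finite state space $\mathcal S$, finite action sets $\mathcal A^i$, a transition kernel, rewards $r^i(s,a)$, a discount factor $\gamma\in[0,1)$, and an initial distribution $\mu$. For a joint policy $\pi$, let $V^i_\pi$ and $Q^i_\pi$ be the discounted value and action-value functions of $r^i$. The unnormalized visitation measure is $d_\pi(s)=\sum_{t\ge0}\gamma^t\Pr_\pi(s_t=s)$, where $s_0\sim\mu$.

**Definition 3.1** (MPG; Zhang et al., 2022, Definition 2). The game is an MPG if there is a function $\phi(s,a)$, with value function $V^\phi$, such that
$$V^i_{\tilde\pi^i,\pi^{-i}}(s)-V^i_\pi(s)=V^\phi_{\tilde\pi^i,\pi^{-i}}(s)-V^\phi_\pi(s)$$
for all $i$, all $s$, and all product policies $\pi$ and $(\tilde\pi^i,\pi^{-i})$.

With one state, the discount only rescales values and stepsizes, so we take $\gamma=0$. An MPG is then an exact potential game (Monderer and Shapley, 1996), meaning that $r^i-\phi$ does not depend on $a^i$. For fixed action sets these games form a finite-dimensional vector space. The phrases "open set of games" and "almost every game" refer to that space.

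## 4 Bayesian Network Joint Policies with Individual Rewards

Let $\mathcal G$ be a DAG on the agents, and let $\mathcal P^i$ be the set of parents of $i$. A BN policy is $\pi(a|s)=\prod_i\pi^i(a^i|s,a^{\mathcal P^i})$. Its Nash gap is
$$\operatorname{gap}(\pi)=\max_i\max_{\tilde\pi^i}\big(V^i_{\tilde\pi^i,\pi^{-i}}(\mu)-V^i_\pi(\mu)\big),$$
where deviations use the same DAG. A Nash policy is one with gap zero.

For parent actions $c$, the tabular softmax policy is $\pi^i(b|s,c)\propto\exp\theta^i_{s,c,b}$. Define
$$
\begin{aligned}
d_\pi(s,c)&=d_\pi(s)\Pr\nolimits_\pi(a^{\mathcal P^i}=c\mid s),\\
Q^i_\pi(s,c,b)&=\mathbb E_\pi\big[Q^i_\pi(s,a)\mid s,\ a^{\mathcal P^i}=c,\ a^i=b\big],\\
A^i_\pi(s,c,b)&=Q^i_\pi(s,c,b)-\textstyle\sum_{b'}\pi^i(b'|s,c)\,Q^i_\pi(s,c,b').
\end{aligned}
$$
In BN policy gradient, every agent simultaneously takes the step $\eta\nabla_{\theta^i}V^i_\pi(\mu)$. By Lemma 5.1 of Chen and Zhang (2023), applied to $r^i$ and written in our normalization, the update is
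$$\theta^i_{s,c,b}\leftarrow\theta^i_{s,c,b}+\eta\,d_\pi(s,c)\,\pi^i(b|s,c)\,A^i_\pi(s,c,b).\tag{1}$$
The natural gradient version is
$$\theta^i_{s,c,b}\leftarrow\theta^i_{s,c,b}+\eta\,A^i_\pi(s,c,b).\tag{2}$$

A potential game allows $r^i$ to contain an arbitrary function of the other agents' actions. Under a product policy, agent $i$ cannot influence this term. An edge out of $i$ lets it do so, and the potential then survives only under a strong condition.

**Lemma 4.1** (Potentials for BN policies, proof in Appendix C). *Consider a one-state game with at least two actions per agent. Suppose some function of the BN policy on $\mathcal G$ is an exact potential for $V^1,\dots,V^N$. Then $r^i-r^j$ does not depend on $a^j$ whenever $i\to j$ is an edge.*

Losing the potential need not prevent convergence. The next section determines when it does.

## 5 Convergence and Non-Convergence of BN Policy Gradient in Potential Games

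### 5.1 Markov Potential Games

**Theorem 5.1** (One edge suffices, proof in Appendix B). *Let $\mathcal G$ be any DAG with at least one edge, and let $\gamma\in[0.1,1)$. There is an MPG with two states, uniform $\mu$, two actions per agent, and rewards in $[-8,2]$ with the following property. For every $\eta>0$ and Lebesgue-almost every initialization, the policies $\pi_t$ generated by (1) do not converge, and*
$$\liminf_{t\to\infty}\operatorname{gap}(\pi_t)>\frac1{100(1-\gamma)}.$$

The game satisfies the visitation and bounded-reward assumptions of Chen and Zhang. Their remaining hypothesis, convergence of the iterates (Assumption 5.4), fails almost surely. All values lie in an interval of length $10/(1-\gamma)$, so the lower bound has the largest possible order. It does not depend on $N$, $\mathcal G$ or $\eta$.

In the construction, a parent earns a bonus whenever its child switches the state. The bonus has no effect on product policy gradients. With the edge, the child learns to copy the parent in one state, so the parent gains control of that state. The two agents then face a game resembling matching pennies.

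In the two-agent game, changing the stepsizes or preconditioning does not restore a guarantee.

**Proposition 5.2** (Arbitrary stepsizes and natural gradient, proof in Appendix B). *For $N=2$, the game of Theorem 5.1 has a nonempty open set of initializations with the following property. For every sequence of stepsizes $\eta_t\in(0,1]$, under either (1) or (2), every iterate satisfies $\operatorname{gap}(\pi_t)>1/(100(1-\gamma))$.*

### 5.2 One-State Potential Games

Theorem 5.1 uses the state transitions. Without them, the shape of the DAG decides the outcome.

**Definition 5.3** (Broom). A DAG is a *broom* if every agent that has a child is adjacent to all other agents.

Equivalently, there are $k\in\{0,\dots,N-1\}$ leaders, each of whom sees all earlier leaders, and the remaining agents see exactly the leaders. The empty DAG has $k=0$ and the complete DAG has $k=N-1$.

**Theorem 5.4** (Classification of DAGs, proof in Appendix C).

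*(a) Let $\mathcal G$ be a broom, and fix any finite action sets. For almost every one-state potential game there is $\eta_0>0$ such that (1) converges to a Nash policy for every $\eta\in(0,\eta_0]$ and every initialization.*

*(b) Let $\mathcal G$ be any other DAG. There is a nonempty open set of one-state potential games with two actions per agent in which the following holds. For every $\eta>0$ and almost every initialization, $\pi_t$ does not converge and $\limsup_t\operatorname{gap}(\pi_t)>0$.*

Part (a) needs no assumption that the iterates converge or that parent actions keep positive probability. For part (b), a DAG that is not a broom induces one of three patterns on three agents: a single edge, a collider, or a path. We give a game for each. The main difficulty is that rarely visited parts of the policy may never be learned. Lemma A.1 shows that their total effect on the dynamics is summable.

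## 6 Hardness for Arbitrary Algorithms

Under their visitation assumption on parent actions (Assumption 5.6), Chen and Zhang show that the limit has no positive advantage at any state and parent action. We consider the approximate form of this property.

**Definition 6.1** (Credible policy). A BN policy on the DAG $1\to2$ is *$\varepsilon$-credible* if $A^1_\pi(s,a^1)\le\varepsilon$ and $A^2_\pi(s,a^1,a^2)\le\varepsilon$ for all $s,a^1,a^2$. Here $Q^1_\pi(s,a^1)=\sum_{a^2}\pi^2(a^2|s,a^1)Q^1_\pi(s,a^1,a^2)$, also for actions of probability zero.

**Theorem 6.2** (One edge gives PPAD-hardness, proof in Appendix D). *There is a constant $\varepsilon>0$ such that computing an $\varepsilon$-credible BN policy is PPAD-hard for two-agent MPGs with $\gamma=1/2$, uniform $\mu$, and rewards in $[-7,1]$.*

With a shared reward, the optimal $Q$-function gives a $0$-credible policy in polynomial time. Without the edge, regularized gradient play makes all advantages small in polynomially many iterations (Zhang et al., 2022, Theorem 6, applied with accuracy $\varepsilon/|\mathcal S|$). Credibility is essential to the theorem, because a deterministic optimal policy for $\phi$ that ignores parent actions is always Nash.

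## 7 Conclusion

For product policies, cooperative games and MPGs have the same gradient dynamics. A single edge separates the two classes, and even in one-state games only brooms retain generic convergence. Our dynamical results concern exact, unregularized gradients. We leave open whether Theorem 5.4(a) holds in degenerate games, and whether the $\limsup$ in Theorem 5.4(b) can be replaced by a $\liminf$ for the three-agent path.

## A Reduction to a Few Free Parameters

In this appendix all actions are binary and $\eta>0$ is fixed.

A *cell* is a triple $k=(i,s,c)$ consisting of an agent, a state and parent actions. Write $z_k=\theta^i_{s,c,1}-\theta^i_{s,c,0}$ and $p_k=\sigma(z_k)$, where $\sigma$ is the logistic function. The derivative
$$D_k=\partial V^i(\mu)/\partial p_k=d_\pi(s,c)\big(Q^i_\pi(s,c,1)-Q^i_\pi(s,c,0)\big)$$
is analytic on a neighborhood of the closed cube of policies. Update (1) becomes
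$$\Delta z_k=2\eta\,p_k(1-p_k)D_k,\tag{3}$$
so the steps are bounded. A pair $(s,a)$ *passes through* the cells $(i,s,a^{\mathcal P^i})$. The policy gradient formula gives
$$p_k(1-p_k)D_k=d_\pi(s)\sum_{a:\,(s,a)\text{ passes through }k}\pi(a|s)\,(a^i-p_k)\,Q^i_\pi(s,a).\tag{4}$$

A *script* prescribes an action at some of the cells. A pair $(s,a)$ is *obedient* if it takes the prescribed action at every such cell that it passes through. There are three kinds of cells:

- *Idle* cells lie on no obedient pair. Prescriptions at these cells do not matter, and we discard them.
- *Scripted* cells are the remaining cells with a prescription. We write $u_k$ for the probability of the wrong action.
- *Free* cells are all the others. We write $y$ for the vector of their probabilities $p_k$.

The script is *enforced* if there is $\kappa>0$ with the following property. For every policy and every scripted cell $k=(i,s,c)$,
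$$-\partial V^i(\mu)/\partial u_k\ \ge\ \kappa\Pr\nolimits_\pi\big((s,a)\text{ is obedient and passes through }k\mid s\big).\tag{5}$$

Let $\bar\pi$ be $\pi$ with every $u_k$ set to zero. Its joint distribution depends only on $y$. Let $\bar V^i(y)$ and $\bar D_k(y)$ be its values and its derivatives at free cells. Let $m_k(y)$ be its probability of passing through $k$, given the state of $k$.

All three lemmas below assume an enforced script.

**Lemma A.1.** *Every run of (3) has the following properties.*

*(a) Each $u_k^t$ is nonincreasing. Either $u_k^t\to0$, in which case we call $k$ learned, or $\sum_tm_k(y_t)<\infty$.*

*(b) For each free cell $k$,*
$$z_k^{t+1}-z_k^t=2\eta\,p_k^t(1-p_k^t)\big(\bar D_k(y_t)+\epsilon_t\big)+\zeta_t,\qquad \epsilon_t\to0,\quad\textstyle\sum_t|\zeta_t|<\infty.$$
*If every pair through $k$ also passes through another free cell $k'$ and takes action $1$ there, then one can take $\epsilon_t=o(p^t_{k'})$.*

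*(c) If $\liminf_t\bar D_k(y_t)>0$, then $p_k^t\to1$. If $\limsup_t\bar D_k(y_t)<0$, then $p_k^t\to0$.*

*Proof.* (a) Monotonicity follows from (5). Hence obedient pairs satisfy $\pi_t(a|s)\ge c_0\bar\pi_t(a|s)$, where $c_0=\prod_k(1-u_k^0)$. The log-odds of the prescribed action therefore grow by at least $2\eta\kappa c_0u_k^t(1-u_k^t)m_k(y_t)$ in step $t$. If $u_k^t\not\to0$, these log-odds are bounded and $u_k^t(1-u_k^t)$ is bounded away from zero. Thus $m_k(y_t)$ is summable.

(b) Read a pair $(s,a)$ in topological order, up to and including its first disobedient action, or to the end if it is obedient. Call the pair *negligible* if this stretch meets an unlearned scripted cell $j$. The actions preceding $j$ are obedient. So both $\pi_t(a|s)$ and $\bar\pi_t(a|s)$ are at most $m_j(y_t)$, which is summable.

For any other pair, let $F_t(s,a)$ be the product of those factors of $\pi_t(a|s)$ that come from free cells. Both $\pi_t(a|s)$ and $\bar\pi_t(a|s)$ are at most $F_t(s,a)$. Either the pair is obedient and all its scripted cells are learned, or it disobeys at a learned cell. In both cases,
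$$\pi_t(a|s)-\bar\pi_t(a|s)=o(1)\,F_t(s,a).$$

It follows that the joint policies $\pi_t$ and $\bar\pi_t$ differ by $o(1)$. So do their visitation measures and $Q$-functions. Now subtract (4) for $\bar\pi_t$ from (4) for $\pi_t$. Negligible pairs contribute a summable amount. Every other pair contributes $o(1)F_t(s,a)|a^i-p_k^t|$, and $F_t(s,a)|a^i-p_k^t|\le p_k^t(1-p_k^t)$. In the special case, $F_t$ has the further factor $p_{k'}^t$.

(c) In the first case, $z_k^t-\sum_{t'<t}\zeta_{t'}$ is eventually increasing, so $z_k^t$ has a limit in $(-\infty,\infty]$. A finite limit would keep the increments bounded away from zero, which is impossible. The second case is symmetric. ∎

**Lemma A.2.** *Suppose that $y^*\in(0,1)^n$ is a zero of $\bar D$, and that the Jacobian of $\bar D$ at $y^*$ is nonsingular with zero diagonal. Then the initializations for which $y_t\to y^*$ form a null set.*

*Proof.* Use coordinates $(y,u,v)$, where $v$ lists the probabilities at idle cells. If $y_t\to y^*$, then $m_k(y_t)$ has a positive limit at every scripted cell, so $u_t\to0$. The orbit therefore approaches the compact convex set $\Lambda=\{y=y^*,\,u=0\}$.

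The update $T$ sends $p_k$ to $p_ke^{\Delta z_k}/(1-p_k+p_ke^{\Delta z_k})$ and is smooth on the closed cube. It changes $u_k$ by $O(u_k^2)$. On $\{u=0\}$ it fixes $v$, and the update of $y$ does not depend on $v$. Hence on $\Lambda$,
$$DT=\begin{pmatrix}I+J&B(v)&0\\0&I&0\\0&C(v)&I\end{pmatrix}.$$
Here $B$ and $C$ are bounded, and $J$ is a positive diagonal matrix times the Jacobian of $\bar D$.

The matrix $I+J$ has trace $n$. If all its eigenvalues had modulus at most $1$, they would all equal $1$, contradicting $\det J\ne0$. So there is an invariant splitting $\mathbb R^n=E_+\oplus E_0$ with $E_+\ne0$. For some $\delta>0$ and suitable norms, $I+J$ expands $E_+$ by a factor of at least $1+5\delta$ and has norm at most $1+\delta$ on $E_0$.

For a difference vector $(y_++y_0,u,v)$, put $\alpha=|y_+|$ and $\beta=|y_0|+M|u|+|v|$. First choose $M$ large, to absorb $B$ and $C$. Then choose a small closed convex neighborhood $U$ of $\Lambda$ in the cube. By the mean value theorem, applying $T$ to two points of $U$ changes these quantities to
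$$\alpha'\ge(1+5\delta)\alpha-\tfrac\delta2(\alpha+\beta),\qquad\beta'\le(1+\delta)\beta+\tfrac\delta2(\alpha+\beta).$$
Thus $\alpha\ge\beta$ implies $\alpha'\ge(1+4\delta)\alpha\ge\beta'$. Two orbits that remain in $U$ and initially differ by a vector of $E_+$ must therefore coincide. By Fubini's theorem, the closed set of points whose orbits remain in $U$ is null.

In the coordinates $z$, the map $T$ is real analytic, and its Jacobian tends to $I$ as all $|z_k|\to\infty$. Its critical set is therefore null, so preimages of null sets are null. The initializations in the lemma lie in a countable union of such preimages. ∎

**Lemma A.3.** *Suppose there are two free cells, with probabilities $p$ and $q$, and*
$$\bar D_1=\omega(p,q)\,\psi_2(q),\qquad\bar D_2=-\omega(p,q)\,\psi_1(p).$$
*Here $\omega$ is smooth and positive on $[0,1]^2$, and each $\psi_j$ is a polynomial of degree at most two with $\psi_j(0)<0<\psi_j(1)$. Let $\bar g(p,q)$ be the largest gain in $\bar V$ that the owner of a free cell can obtain by changing that cell alone. Then for almost every initialization, $(p_t,q_t)$ does not converge and*
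$$\liminf_t\operatorname{gap}(\pi_t)\ge\min_{\partial[0,1]^2}\bar g>0.$$

*Proof.* **Step 1: the orbit approaches the boundary.** Write $\psi_j(p)=\psi_j(0)(1-p)^2+c_jp(1-p)+\psi_j(1)p^2$, and define
$$h_j(x)=|\psi_j(0)|e^{-x}+c_jx+\psi_j(1)e^x,\qquad H(z)=h_1(z_1)+h_2(z_2).\tag{6}$$
Then $h_j'=\psi_j(\sigma)/\sigma'$ and $h_j''>0$, and $H$ is coercive. So $\psi_1$ and $\psi_2$ have unique roots $p^*$ and $q^*$ in $(0,1)$. These roots are simple, and they correspond to the minimizer $z^*$ of $H$.

Let $\bar T$ be the update (3) of $z=(z_1,z_2)$ with $\bar D$ in place of $D$. Its step is orthogonal to $\nabla H$ and vanishes only at $z^*$. Strict convexity gives
$$H(\bar Tz)>H(z)\quad\text{for }z\ne z^*.\tag{7}$$
By Lemma A.1(b), $z_{t+1}=\bar Tz_t+o(1)$.

Fix a level $\lambda>\min H$, and suppose $H(z_t)>\lambda\ge H(z_{t+1})$ infinitely often. These $z_t$ are bounded because the steps are bounded. A limit point $z$ satisfies $H(z)\ge\lambda\ge H(\bar Tz)$, contradicting (7). Hence $H(z_t)$ has a limit, possibly infinite.

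If the limit is finite, every limit point satisfies $H(\bar Tz)=H(z)$, so $z_t\to z^*$. Lemma A.2 excludes this for almost every initialization. Thus $H(z_t)\to\infty$, and $(p_t,q_t)$ approaches the boundary of the square.

**Step 2: every scripted cell is learned.** We claim that none of $pq$, $(1-p)q$, $p(1-q)$ and $(1-p)(1-q)$ tends to zero. The signs of $\bar D_1$ and $\bar D_2$ are those of $q-q^*$ and $p^*-p$. The relabeling $(p,q)\mapsto(q,1-p)$ preserves this sign pattern, so it suffices to treat $pq$.

Suppose $p_tq_t\to0$. Since $\bar D_1>0$ requires $q>q^*$, the upward steps of $p_t$ tend to zero. For any compact interval in $(0,1)$ and all large $t$, if $p_t$ lies in the interval, then $q_t$ is small and $p_{t+1}<p_t$. So $p_t$ crosses each such interval upward only finitely often, and it converges.

A positive limit would give $q_t\to0$, and then $p_t\to0$ by Lemma A.1(c). So the limit is zero. Two more applications of Lemma A.1(c) give $q_t\to1$ and then $p_t\to1$, a contradiction.

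The claim rules out convergence to a boundary point. Moreover, at each scripted cell, $m_k$ is at least one of the four products. By Lemma A.1(a), $u_t\to0$.

**Step 3: the gap.** Since $u_t\to0$, the values of $\pi_t$, and of its modifications at a free cell, are within $o(1)$ of the corresponding values $\bar V$. Hence $\operatorname{gap}(\pi_t)\ge\bar g(p_t,q_t)-o(1)$. The function $\bar g$ is continuous, and the sign pattern shows that it vanishes only at $(p^*,q^*)$. ∎

## B Proofs of Theorem 5.1 and Proposition 5.2

### B.1 The Game

In a topological order, let $\ell$ be the last agent with a child, and let $f$ be one of its children. All descendants of $\ell$ are sinks. Let $\mathcal I$ be the set of non-sinks other than $\ell$, and let $\mathcal O$ be the set of sinks other than $f$. Put
$$\iota(a)=\mathbf 1\{a^j=0\text{ for all }j\in\mathcal I\},\qquad\chi(a)=\iota(a)\,a^f.$$

The states are $\mathsf A$ and $\mathsf B$. With probability $1/(11\gamma)$, the state switches if $\chi=1$ and stays if $\chi=0$. With the remaining probability it is redrawn uniformly.

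Set $\phi(s,a)=-8$ when $\iota(a)=0$. When $\iota(a)=1$, set
$$
\phi(\mathsf A,a)=1-2a^f-4\cdot\mathbf 1\{a^f\ne a^\ell\}-\max_{j\in\mathcal O}a^j,\qquad
\phi(\mathsf B,a)=-5a^\ell-\max_{j\in\mathcal O}a^j,
$$
where an empty maximum is zero. The rewards are
$$r^\ell=\phi+2\chi,\qquad r^i=\phi\quad(i\ne\ell),$$
and they lie in $[-8,2]$.

Under a product policy, the law of the sequence $(s_t,\chi_t)$ does not depend on $\pi^\ell$. Hence $V^\ell-V^\phi$ does not depend on $\pi^\ell$, and the game is an MPG.

**Lemma B.1.** *The following script is enforced: agents in $\mathcal I\cup\mathcal O$ play $0$, agent $f$ copies $\ell$ in state $\mathsf A$, and agent $\ell$ plays $0$ in state $\mathsf B$.*

*Proof.* For any policy and agent, the Bellman equation gives
$$|V^i(\mathsf A)-V^i(\mathsf B)|\le10+\tfrac1{11}|V^i(\mathsf A)-V^i(\mathsf B)|,$$
so the difference is at most $11$. The continuation term of $Q^i(s,a)$ depends on $a$ only through $\chi$, and therefore varies by at most $1$. For fixed $s$, the function $Q^i(s,\cdot)$ is constant on $\{\iota=0\}$.

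- **Agent $j\in\mathcal I$.** Action $1$ forces $\iota=0$. On $\{\iota=1\}$ we have $\phi\ge-6$, so $Q^j$ exceeds its value on $\{\iota=0\}$ by at least $1$.
- **Agent $j\in\mathcal O$.** Changing its action to $0$ affects neither the other actions nor $\chi$, and never lowers $\phi$. It raises $\phi$ by $1$ when the others obey.
- **Agent $f$ in state $\mathsf A$.** Copying affects no other action. It leaves $Q^f$ unchanged if $\iota=0$, and raises it by at least $2-1$ if $\iota=1$.
- **Agent $\ell$ in state $\mathsf B$.** Given its parents' actions, its action is independent of $\iota$, because $\mathcal I$ contains no descendant of $\ell$. On $\{\iota=1\}$, action $0$ gives $r^\ell\ge-1$ and action $1$ gives $r^\ell\le-3$. So action $0$ is better by at least $2-1$ on this event.

Since $d_\pi(s)\ge1/2$, inequality (5) holds with $\kappa=1/2$ in every case. ∎

### B.2 Proof of Theorem 5.1

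There are two free cells, both with all parent actions equal to zero. One belongs to $\ell$ in state $\mathsf A$ and has probability $p$. The other belongs to $f$ in state $\mathsf B$ and has probability $q$.

For any policy, let $\chi_s=\mathbb E[\chi\mid s]$, and let $\rho^i_s$ be the expected reward of agent $i$ in state $s$. Put $W=10+\chi_{\mathsf A}+\chi_{\mathsf B}$. Solving the two-state flow equations gives
$$
d(\mathsf A)=\frac{5+\chi_{\mathsf B}}{(1-\gamma)W},\qquad
d(\mathsf B)=\frac{5+\chi_{\mathsf A}}{(1-\gamma)W},\qquad
V^i(\mu)=d(\mathsf A)\rho^i_{\mathsf A}+d(\mathsf B)\rho^i_{\mathsf B}.\tag{8}
$$
Under $\bar\pi$ we have $\chi_{\mathsf A}=p$ and $\chi_{\mathsf B}=q$. The expected rewards in $(\mathsf A,\mathsf B)$ are $(1,2q)$ for $\ell$ and $(1-2p,0)$ for $f$. Hence
$$(1-\gamma)\bar V^\ell=1+\frac{(2q-1)(5+p)}{10+p+q},\qquad(1-\gamma)\bar V^f=\frac{(1-2p)(5+q)}{10+p+q}.$$
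Differentiating shows that Lemma A.3 applies with
$$\psi_1(x)=\psi_2(x)=(2x-1)(5+x),\qquad\omega=\frac1{(1-\gamma)(10+p+q)^2}.$$

It remains to bound $\bar g$. Replacing $p$ by $p'$ changes $(1-\gamma)\bar V^\ell$ by
$$(p'-p)(2q-1)\cdot\frac{5+q}{(10+p+q)(10+p'+q)}.$$
The fraction is at least $(5+q)/(11+q)^2\ge5/121$. The symmetric statement holds for $f$. Also,
$$\max_{p'}(p'-p)(2q-1)+\max_{q'}(q'-q)(1-2p)=|p-\tfrac12|+|q-\tfrac12|,$$
which is at least $1/2$ on the boundary. Therefore
$$\min_{\partial[0,1]^2}\bar g\ \ge\ \frac5{484(1-\gamma)}\ >\ \frac1{100(1-\gamma)}.\tag{9}$$
This proves the theorem. ∎

### B.3 Proof of Proposition 5.2

Here $\mathcal I=\mathcal O=\emptyset$. Let $u_0,u_1$ be the two copying errors of $f$, let $u_2=\pi^\ell(1|\mathsf B)$, and let $v=\pi^f(1|\mathsf B,1)$. Put $\xi=(u_0,u_1,u_2,u_2v)$. By (5), each $u_j$ is nonincreasing under both updates, so $\xi$ stays small if $u$ starts small. The constants $c,C>0$ below depend only on $\gamma$.

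**A convex energy for each small $\xi$.** The quantities $\chi_{\mathsf A},\rho^i_{\mathsf A}$ are affine in $p$, and $\chi_{\mathsf B},\rho^i_{\mathsf B}$ are affine in $q$. Their coefficients are polynomials in $\xi$. Differentiating (8) gives
$$D_1=\frac{(5+\chi_{\mathsf B})\lambda_2(q)}{(1-\gamma)W^2},\qquad D_2=-\frac{(5+\chi_{\mathsf A})\lambda_1(p)}{(1-\gamma)W^2},$$
where
$$\lambda_2=W\partial_p\rho^\ell_{\mathsf A}+(\rho^\ell_{\mathsf B}-\rho^\ell_{\mathsf A})\,\partial_p\chi_{\mathsf A},\qquad\lambda_1=(1-u_2)(-5u_2-\rho^f_{\mathsf A}).$$
The dependence of $\lambda_2$ on $p$ cancels. Each $\lambda_j$ is affine, and $\lambda_j(x)=2x-1$ when $\xi=0$.

For update (1), define $H_\xi$ by (6) with $\psi_1=(5+\chi_{\mathsf A})\lambda_1$ and $\psi_2=(5+\chi_{\mathsf B})\lambda_2$. At $\xi=0$ we get $h_j(x)=5e^{-x}-x+6e^x\ge9\cosh x$.

For update (2), the step of $(z_1,z_2)$ is $(\eta_t/W)\big(\tilde\lambda_2(q),-\tilde\lambda_1(p)\big)$, where $\tilde\lambda_2=\lambda_2$ and $\tilde\lambda_1=\lambda_1/(1-u_2)$. In this case define $H_\xi(z)=h_1(z_1)+h_2(z_2)$ by
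$$h_j(x)=\tilde\lambda_j(1)\log(1+e^x)-\tilde\lambda_j(0)\log(1+e^{-x}),$$
so that $h_j'=\tilde\lambda_j(\sigma)$.

In both cases, for small $\xi$, the function $H_\xi$ is positive, convex and coercive. Its gradient is orthogonal to the step, so
$$H_{\xi_t}(z_{t+1})\ge H_{\xi_t}(z_t).$$
The explicit formulas also give $|\log H_\xi(z)-\log H_{\xi'}(z)|\le C|\xi-\xi'|$ for small $\xi,\xi'$, uniformly in $z$.

**The parameter $\xi$ has small total variation.** Because $\eta_t\le1$, the steps in $z$ are bounded. By (5), under update (1),
$$|\Delta u_2|\ge c\eta_tu_2^2,\qquad|\Delta v|\le C\eta_tu_2.$$
Under update (2),
$$|\Delta u_2|\ge c\eta_tu_2,\qquad|\Delta v|\le C\eta_t.$$
Either way, $u_2|\Delta v|\le C|\Delta u_2|$. Since the $u_j$ are monotone, the total variation of $\xi_t$ is at most $C|u^0|$, where $u^0$ is the initial error vector.

Combining the two parts gives $H_0(z_t)\ge e^{-C|u^0|}H_0(z_0)$ for all $t$. Take $|u^0|$ small and $H_0(z_0)$ large; these are open conditions. Then $\xi_t$ stays as close to zero as we wish, and $(p_t,q_t)$ stays as close to the boundary as we wish. The claim follows from continuity and the strict inequality in (9). ∎

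## C Proofs of Lemma 4.1 and Theorem 5.4

### C.1 Proof of Lemma 4.1

Fix constant actions for all agents other than $i$ and $j$. The potential identity gives $V^i-V^j=F(\pi^j)+F'(\pi^i)$ for some functions $F$ and $F'$.

Fix an action $x$ of agent $i$ and actions $b,b'$ of agent $j$. Let $\pi^j$ always play $b$. Let $\tilde\pi^j$ play $b'$ after $a^i=x$, and $b$ otherwise. Against a constant action of $i$ other than $x$, these two policies produce the same play, so $F(\pi^j)=F(\tilde\pi^j)$. Evaluating them against $x$ gives $(r^i-r^j)(x,b)=(r^i-r^j)(x,b')$. ∎

### C.2 Brooms

Part (a) of the next lemma is an exact-gradient form of the exploration property of Robertson et al. (2025). Part (b) adapts the argument of Agarwal et al. (2021).

**Lemma C.1.** *Let $\pi_t=\operatorname{softmax}(\theta_t)$ and $\theta_{t+1}(b)=\theta_t(b)+\beta_t\pi_t(b)A_t(b)$, where $A_t=Q_t-\langle\pi_t,Q_t\rangle$. Suppose that $Q_t$ and $\beta_t>0$ are bounded and that $\sum_t\beta_t=\infty$.*

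*(a) For every action $b$, $\sum_t\beta_t\pi_t(b)=\infty$.*

*(b) If $A_t\to A_\infty$, then $A_\infty\le0$.*

*(c) Suppose $Q_t\to Q_\infty$, where $Q_\infty$ has a unique maximizer. Suppose also that $\beta_t\le1/L$, where $\theta\mapsto\langle\pi_\theta,Q_\infty\rangle$ is $L$-smooth. Then $\pi_t$ converges to the point mass at the maximizer.*

*Proof.* Let $K$ bound the steps of all coordinates.

(a) If the sum is finite, then $\theta_t(b)\ge m$ for some $m$ and all $t$. Whenever $\theta_t(b')\le m$, we have $\pi_t(b')\le\pi_t(b)$. So the steps that $\theta(b')$ takes from below level $m$ have finite total length, and every coordinate is bounded below. The sum of the coordinates is constant, so all of them are bounded. Then $\inf_t\pi_t(b)>0$, contradicting $\sum_t\beta_t=\infty$.

(b) Suppose $A_\infty(b)>0$. By (a), $\theta_t(b)\to\infty$. If $A_\infty(b')<0$, then $\theta_t(b')$ eventually decreases, so $\pi_t(b')=o(\pi_t(b))$.

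Let $S_t=\{b':\theta_{t+1}(b')>\theta_{t+1}(b)\}$. For $b'\notin S_t$ we have $\pi_t(b')\le e^{2K}\pi_t(b)$. Whatever the sign of $A_\infty(b')$, it follows that $\pi_t(b')A_t(b')\ge-o(\pi_t(b))$. Since $\langle\pi_t,A_t\rangle=0$ and $b\notin S_t$, we get $\sum_{b'\in S_t}\pi_t(b')A_t(b')\le0$ for large $t$.

Hence $\sum_{b'}(\theta_t(b')-\theta_t(b))_+$ is eventually nonincreasing, and so $\inf_t\pi_t(b)>0$. But then $\langle\pi_t,A_t\rangle\ge\pi_t(b)A_t(b)-o(1)>0$ for large $t$, a contradiction.

(c) Put $v_t=\langle\pi_t,Q_\infty\rangle$ and $g_t(b)=\pi_t(b)(Q_\infty(b)-v_t)$. The step is $\beta_t(g_t+e_t)$ with $e_t\to0$. Smoothness gives
$$v_{t+1}-v_t\ge\tfrac{\beta_t}2\big(|g_t|^2-|e_t|^2\big).$$
When $v_t$ lies in a compact interval containing no entry of $Q_\infty$, the norm $|g_t|$ is bounded away from zero. Since its downward steps tend to zero, $v_t$ crosses such an interval downward only finitely often. Thus $v_t$ converges, and so does $A_t$. By (b), the limit of $v_t$ is $\max Q_\infty$. ∎

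**Proof of Theorem 5.4(a).** Fix a profile $c$ of all leaders' actions. Call a product distribution $\nu$ of the followers *stationary for $c$* if it is a critical point of the multilinear function $\phi(c,\cdot)$ restricted to the open face containing $\nu$. We impose two conditions on the game.

1. Each $c$ has finitely many stationary distributions.
2. For each leader $i$, we have $r^i(c,\nu)\ne r^i(c',\nu')$ whenever $c\ne c'$ and $\nu,\nu'$ are stationary for $c,c'$ respectively.

Both hold in almost every game (compare Swenson et al., 2020). For the first, add to all rewards a function $\sum_j\lambda_j(c,a^j)$, summed over the followers. Apply Sard's theorem to the gradient map on each face. For almost every $\lambda$, all critical points are nondegenerate. They then form a discrete semialgebraic set, which is finite.

For the second, add to all rewards a function of $c$ alone. This preserves the stationary distributions, and almost every choice avoids the finitely many ties. The exceptional set of games is semialgebraic, so Fubini's theorem shows that it is null.

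Now take $\eta_0$ to be at most the reciprocal of the smoothness constants used below. These are bounded in terms of $N$ and the rewards. A table indexed by a prefix $c$ of leader actions is updated as in Lemma C.1, with $\beta_t=\eta\Pr_{\pi_t}(c)$. By Lemma C.1(a) and induction on the length of $c$, we have $\sum_t\beta_t=\infty$ for every prefix.

*Followers.* For a full leader profile $c$, the followers perform gradient ascent on their expected potential with steps $\beta_t$. Let $G_t$ be the norm of the gradient. Smoothness gives
$$\sum_t\beta_tG_t^2<\infty,\qquad|G_{t+1}^2-G_t^2|\le C\beta_tG_t^2.$$
So $G_t$ converges, and its limit is zero. Every limit point of the followers' distribution is therefore stationary. There are finitely many stationary distributions and the steps vanish, so the distribution converges. By Lemma C.1(b), its limit has no positive advantage.

*Leaders.* We argue backward. Suppose the tables of all later agents converge, and those of later leaders converge to deterministic limits. Then $Q^i_t(c,\cdot)$ converges at each prefix $c$. Its limiting entries are distinct by condition 2. By Lemma C.1(c), the table of leader $i$ converges to the maximizer.

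Finally, $V^i=\sum_c\Pr(c)\sum_b\pi^i(b|c)Q^i(c,b)$, where neither $\Pr(c)$ nor $Q^i(c,b)$ depends on $\pi^i$. No advantage is positive in the limit, so the limit is Nash. ∎

### C.3 All Other DAGs

**Lemma C.2.** *A DAG that is not a broom has three agents, labeled $1,2,3$, that induce one of the following:*

*(i) the single edge $1\to2$;*

*(ii) the collider $1\to3\leftarrow2$;*

*(iii) the path $1\to2\to3$, where every parent of $1$ is also a parent of $2$.*

*Proof.* Some agent has both a child and a non-neighbor. These three agents induce a single edge, a collider or a path. Suppose that (i) and (ii) occur nowhere, and take an induced path $1\to2\to3$.

Let $j$ be a parent of $1$. Then $j$ is adjacent to $3$, since otherwise $\{j,1,3\}$ induces a single edge. Acyclicity gives $j\to3$. Next, $j$ is adjacent to $2$, since otherwise $\{j,2,3\}$ induces a collider. Acyclicity gives $j\to2$. ∎

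**Proof of Theorem 5.4(b).** Write $a_i$ for $a^i$, and let $\tau_i=2a_i-1$. The three agents from Lemma C.2 play the following game.

| | (i) Edge | (ii) Collider | (iii) Path |
|---|---|---|---|
| $\phi$ | $\tau_1\tau_2-\tau_1\tau_3$ | $\tau_1\tau_2\tau_3$ | $3a_1a_2a_3+3a_1a_2-2a_1+a_2-a_3$ |
| $r^1$ | $\phi+2\tau_2\tau_3$ | $\phi+\tau_3$ | $a_1(3a_2a_3+3a_2-2)$ |
| $r^2$ | $\tau_1\tau_2$ | $\phi-\tau_3$ | $a_2(3a_1a_3+3a_1+1)-15a_1a_3$ |
| $r^3$ | $-\tau_1\tau_3$ | $\phi$ | $a_3(3a_1a_2-1)$ |
| Script | $\tau_2=\tau_1$ | $\tau_3=\tau_1\tau_2$ | $a_2=1$ if $a_1=0$; $a_3=0$ if $a_2=0$ |

Every other agent $j$ receives $-a_j$ and is scripted to play $0$. The whole game has potential $\phi-\sum_{j\notin\{1,2,3\}}a_j$.

At each scripted cell, the owner's reward is determined by its own action, and the prescribed action is better by at least $1$. So the script remains enforced when all rewards are perturbed by less than $1/4$. The rest of the proof applies to every sufficiently small perturbation, which gives an open set of games.

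**Cases (i) and (ii).** There are two free cells. They belong to agents $1,3$ in case (i) and to agents $1,2$ in case (ii). Before perturbation,
$$\bar D_1=2(2q-1),\qquad\bar D_2=-2(2p-1).$$
After perturbation, these remain affine functions of $q$ and of $p$ respectively, with the same signs at the endpoints. Lemma A.3 applies, and even gives a positive $\liminf$.

**Case (iii).** There are three free cells. In each of them, all parents outside the triple play $0$. Their probabilities are
$$p=\pi^1(1),\qquad q=\pi^2(1|a_1=1),\qquad w=\pi^3(1|a_2=1).$$
The obedient triples are $(0,1,\cdot)$, $(1,0,0)$ and $(1,1,\cdot)$. For any rewards, the derivatives therefore have the form
$$\bar D_1=G(q,w),\qquad\bar D_2=pK(w),\qquad\bar D_3=\beta pq-\alpha(1-p),$$
where $G$ is affine in each variable and $K$ is affine. Before perturbation, $G=3q(1+w)-2$, $K=4-12w$, $\alpha=1$ and $\beta=2$. Small perturbations preserve
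$$G(0,w)<0<G(1,w)\ \text{ for all }w\in[0,1],\qquad K(0)>0>K(1),\qquad\alpha,\beta>0.$$

Suppose that $\pi_t$ converges or that $\operatorname{gap}(\pi_t)\to0$. In either case $p_k(1-p_k)D_k\to0$ at every cell. In the first case this follows from (3). In the second it holds because $V^i$ is affine in $p_k$, so that $\operatorname{gap}\ge p_k(1-p_k)|D_k|$.

Hence the steps of $y_t=(p_t,q_t,w_t)$ vanish. By Lemma A.1(b), $y_t$ approaches a single connected component of the zero set of
$$\big(p(1-p)\bar D_1,\ q(1-q)\bar D_2,\ w(1-w)\bar D_3\big).$$

At a zero with $0<p<1$, the equation $G=0$ forces $0<q<1$. Then $K(w)=0$ determines $w\in(0,1)$, the equation $G=0$ determines $q$, and $\bar D_3=0$ determines $p$. At this unique interior zero, the Jacobian of $\bar D$ is
$$\begin{pmatrix}0&G_q&G_w\\0&0&pK'\\\beta q+\alpha&\beta p&0\end{pmatrix},$$
with determinant $pG_qK'(\beta q+\alpha)\ne0$. By Lemma A.2, almost no initialization leads there.

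The zeros with $p\in\{0,1\}$ form five components. Lemma A.1(c) excludes four of them.

| Component | Sign on the component | Contradictory consequence |
|---|---|---|
| $p=0,\ w=1$ | $\bar D_3<0$ | $w_t\to0$ |
| $p=1,\ q=0$ | $\bar D_1<0$ | $p_t\to0$ |
| $(1,1,0)$ | $\bar D_3>0$ | $w_t\to1$ |
| $(1,1,1)$ | $\bar D_2<0$ | $q_t\to0$ |

The remaining possibility is $p_t\to0$ and $w_t\to0$. The log-odds of $p_t$ then tend to $-\infty$ in steps of size $O(p_t)$, so $\sum_tp_t=\infty$.

Every parent of $1$ is a parent of $2$. So every pair through the cell of $q$ passes through the cell of $p$ and takes action $1$ there. By the last part of Lemma A.1(b), the log-odds of $q_t$ have increments
$$2\eta\,q_t(1-q_t)\,p_t\big(K(0)+o(1)\big)+\zeta_t,\qquad\textstyle\sum_t|\zeta_t|<\infty.$$
They therefore have a limit in $(-\infty,\infty]$, and $\sum_tp_t=\infty$ rules out a finite limit. Thus $q_t\to1$, and $\bar D_1\to G(1,0)>0$. Lemma A.1(c) now gives $p_t\to1$, a contradiction. ∎

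## D Proof of Theorem 6.2

We use Theorem 3.1 of Daskalakis et al. (2023). It concerns two-player turn-based stochastic games with discount $1/2$ and rewards in $[-1,1]$. It gives a constant $\varepsilon_0>0$ for which the following problem is PPAD-hard: find a stationary policy from which neither player can gain more than $\varepsilon_0$, starting at any state. Their values are multiplied by $1-\gamma$, so an unnormalized gain of at most $\varepsilon_0$ suffices.

Take such a game, with rewards $\rho^i(s,b)$ and transitions $P_0(\cdot|s,b)$, where $b$ is the action of the player who controls $s$. Let $\mathcal S_i$ be the set of states controlled by player $i$. By duplicating actions, we may assume that both players have the same action set. Define
$$P(\cdot|s,a)=P_0(\cdot|s,a^2),\qquad r^i(s,a)=\rho^i(s,a^2)-6\cdot\mathbf 1\{s\in\mathcal S_1,\ a^1\ne a^2\}.$$
The transitions and the difference $r^1-r^2$ depend only on $(s,a^2)$. So this game is an MPG with $\phi=r^2$.

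Let $\pi$ be $\varepsilon$-credible, with $\varepsilon\le1/2$. By the performance difference lemma, neither agent can gain more than $2\varepsilon$ from any state. Agent 2 can guarantee $-2$ by always copying, so $V^2_\pi\in[-3,2]$. In a state of $\mathcal S_1$, copying therefore beats every other action by at least $6-2-5/2>1$ in $Q^2_\pi$. The advantage of copying is thus at least the probability of not copying, and
$$\pi^2(a^1|s,a^1)\ge1-\varepsilon\qquad\text{for all }s\in\mathcal S_1\text{ and all }a^1.$$

Define a policy $\nu$ of the turn-based game as follows. On $\mathcal S_1$ it equals $\pi^1$. On $\mathcal S_2$ it equals the marginal of $a^2$ under $\pi$. If agent 2 is modified to copy exactly on $\mathcal S_1$, then $\pi$ has the same values as $\nu$.

Against any policy of agent 1, this modification moves the joint action distribution in each state by at most $\varepsilon$ in total variation. All $Q$-values lie in an interval of length $16$, so it changes values by at most $32\varepsilon$.

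A deviation from $\nu$ by player 1 can be imitated, up to $32\varepsilon$ in value, by changing $\pi^1$ on $\mathcal S_1$ only. A deviation by player 2 can be imitated exactly: agent 2 copies on $\mathcal S_1$ and follows the deviation on $\mathcal S_2$. Hence no deviation from $\nu$ gains more than $2\varepsilon+64\varepsilon$ at any state. Taking $\varepsilon=\min\{\varepsilon_0/66,\,1/2\}$ completes the reduction. ∎
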